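# Altitude Training Without the Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wager, Fithian, Wang and Liang showed that dropout raises the exponent in the generalization bound of a linear classifier under a Poisson topic model. Their proof passes through the Berry–Esseen theorem. We give a short proof that uses no normal approximation. A single exponential tilt centers the scores of both the full and the thinned document, and the remaining factor is bounded by inserting two truncated exponentials into the Poisson summation-by-parts identity. The argument recovers the original bound, including its power of the logarithm, and has a smaller additive term for long documents.

## 1 Introduction

In document classification, dropout [1] trains a classifier on documents from which words have been deleted at random. The classifier is then tested on complete documents, which are easier. Wager, Fithian, Wang and Liang [2] quantified the resulting gain and named it the *altitude training phenomenon*. The purpose of this paper is to prove their theorem from elementary properties of the Poisson distribution.

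**Main Result.** Let $\delta$ be the deletion probability, and let $\lambda$ be the smallest expected document length over topics. Write $\tilde\eta$ and $\eta$ for the excess risk of the dropout classifier on thinned and on complete documents. Under the assumptions of [2], we prove its main theorem,

$$\eta=\widetilde O\Big(\tilde\eta^{\frac1{1-\delta}}+\frac1{\sqrt\lambda}\Big),\tag{1}$$

where $\widetilde O$ hides logarithmic factors. Our Theorem 1, Theorem 2 and Corollary 3 correspond to the results with the same numbers in [2].

The original argument writes the classification score as a limit of sums of bounded i.i.d. variables and applies the Berry–Esseen theorem to these sums. It then passes to the limit and compares two Gaussian tails by Mills' ratio. One can shorten it by quoting a Berry–Esseen bound for Poisson sums [3], but a quantitative central limit theorem still does the work.

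Our starting point is that the exponent in (1) is already present, exactly, in the Poisson model: dropout raises the Laplace transform of the score to the power $1-\delta$. It therefore suffices to compare an error probability with a Laplace transform, and constant factors may be lost in the comparison. One short lemma does this. The proofs of Theorems 1 and 2 use no limit theorem, and their only tools are summation by parts, Taylor's formula, and the inequalities of Markov and Hölder.

**Related approaches to tail bounds.** The ingredients are classical. Exponential tilting goes back to Esscher and Cramér. The factor by which it improves the Chernoff bound was studied by Bahadur and Ranga Rao [4] and by Talagrand [5]. Closest to our tail estimates are the two-sided bounds of Fan, Grama and Liu [6] for bounded summands. These are more precise than ours, and they are derived from the Berry–Esseen theorem.

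Our summation-by-parts formula is Chen's Poisson identity [7], written in the zero-bias form of [8, 9]. Inserting a truncated function into such an identity is Stein's way of bounding the probability of a short interval from above; see [10, Section 5]. Liu, Liu and Lu [11] obtain a concentration inequality of this kind under a tilted measure, as a step toward a normal approximation. We use the device for a lower bound as well as an upper bound, after which no approximation is needed. The reduction of Theorem 2 to a single topic follows [2].

## 2 Dropout and the Topic Model

We recall the setting of [2]. Throughout, $\delta\in(0,1)$ and $q=1-\delta$.

**The Poisson Topic Model.** A document has a label $y\in\{0,1\}$ and a topic $\tau$, whose distribution depends on $y$. Given $(y,\tau)$, its word counts $x_1,\dots,x_d$ are independent, with $x_j\sim\operatorname{Poisson}(\lambda^{(\tau)}_j)$. We set $\lambda=\min_\tau\sum_j\lambda_j^{(\tau)}$.

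**Binomial Dropout.** Keeping each word occurrence independently with probability $q$ gives thinned counts $\tilde x$. Given $(y,\tau)$, these are independent, with $\tilde x_j\sim\operatorname{Poisson}(q\lambda_j^{(\tau)})$. A linear classifier $h(x)=\mathbb I\{w\cdot x>0\}$ thus has two error rates,

$$\operatorname{Err}(h)=\mathbb P[h(x)\ne y],\qquad \operatorname{Err}_\delta(h)=\mathbb P[h(\tilde x)\ne y].$$

Given $n$ independent examples, dropout training minimizes the training error averaged over the thinning,

$$\widehat{\operatorname{Err}}_\delta(h)=\frac1n\sum_{i=1}^n\mathbb P\big[h(\tilde x^{(i)})\ne y^{(i)}\mid x^{(i)},y^{(i)}\big].$$

## 3 Altitude Training: Comparing the Two Measures on One Topic

We first fix a topic and a classifier. To display the logarithm hidden in (1), define

$$G(u)=u^{1/q}\,\big(\log(e/u)\big)^{\delta/(2q)}\quad(0<u\le1),\qquad G(0)=0.$$

The power $\delta/(2q)$ is the one obtained in the appendix of [2].

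**Theorem 1.** *Let $h$ be a linear classifier with weights $w$, and let $c_\tau$ be the more probable label under topic $\tau$. Put*

$$\varepsilon_\tau=\mathbb P[h(x)\ne c_\tau\mid\tau],\qquad \tilde\varepsilon_\tau=\mathbb P[h(\tilde x)\ne c_\tau\mid\tau],\qquad \Psi_\tau=\frac{\max_j w_j^2}{\sum_j\lambda_j^{(\tau)}w_j^2},$$

*where the denominator is assumed positive. Then*

$$\varepsilon_\tau\le 480^{1/q}\,G(\tilde\varepsilon_\tau)+14\sqrt{\Psi_\tau/q}.\tag{2}$$

*If $\Psi_\tau\le q/196$, the last term can be replaced by $e^{-1/(6\Psi_\tau)}$.*

In particular, $\varepsilon_\tau=\widetilde O\big(\tilde\varepsilon_\tau^{1/(1-\delta)}+\sqrt{\Psi_\tau}\big)$, with constants depending only on $\delta$.

**The Idea Behind Theorem 1.** If the best Chernoff bound on $\varepsilon_\tau$ is $e^{-I}$, then the best Chernoff bound on $\tilde\varepsilon_\tau$ is exactly $e^{-qI}$. In the range that matters, both bounds overestimate by a factor of order $\sqrt{1+I}$. This factor is only logarithmic in the error rate, so eliminating $I$ gives (2). The complete proof is in the appendix.

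## 4 The Generalization Bound

To combine the topics, we use the three assumptions of [2].

**Assumption 1: well-balanced weights.** We restrict attention to linear classifiers satisfying $\Psi_\tau\sum_j\lambda_j^{(\tau)}\le\kappa$ for every $\tau$, so that $\Psi_\tau\le\kappa/\lambda$. Within this class, $\hat h_\delta$ minimizes $\widehat{\operatorname{Err}}_\delta$ and $h^*_\delta$ minimizes $\operatorname{Err}_\delta$.

**Assumption 2: discrete topics.** There are finitely many topics, and each satisfies

$$\mathbb P[\tau]\ge p_{\min}>0,\qquad \big|\mathbb P[y=1\mid\tau]-\tfrac12\big|\ge\alpha>0.$$

**Assumption 3: distinct topics.** Let $\operatorname{Err}_{\min}=\mathbb P[y\ne c_\tau]$. For some constant $A$,

$$\gamma:=\operatorname{Err}_\delta(h^*_\delta)-\operatorname{Err}_{\min}\le A/\sqrt\lambda.$$

**Theorem 2.** *In the Poisson topic model under Assumptions 1–3, the excess risks*

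$$\tilde\eta=\operatorname{Err}_\delta(\hat h_\delta)-\operatorname{Err}_\delta(h^*_\delta),\qquad \eta=\operatorname{Err}(\hat h_\delta)-\operatorname{Err}(h^*_\delta)$$

*satisfy (1). Explicitly, for every training sample,*

$$\eta\le 2\cdot480^{1/q}\left(\frac{G(\tilde\eta)}{(\alpha p_{\min})^{\delta/q}}+\frac A{\sqrt\lambda}\right)+14\sqrt{\frac{\kappa}{q\lambda}}.\tag{3}$$

*If $\lambda\ge196\kappa/q$, then also*

$$\eta\le 480^{1/q}\,\frac{G(\tilde\eta+\gamma)}{(2\alpha p_{\min})^{\delta/q}}+e^{-\lambda/(6\kappa)}.\tag{4}$$

Bound (4) improves the additive term in (1) to $\widetilde O(\lambda^{-1/(2q)})$. At $\delta=1/2$, this is $\widetilde O(1/\lambda)$.

The bound in [2] is described as linear in $\alpha^{-1}$ and $p_{\min}^{-1}$. Its proof places these factors inside the power, as $(\tilde\eta/(\alpha p_{\min}))^{1/q}$, and (3) implies that form. Outside the power, our exponent $\delta/q$ is at most one when $\delta\le1/2$. Appendix A.2 shows that this exponent cannot be lowered for any $\delta$.

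Any bound on $\tilde\eta$ can now be substituted into (3). The usual VC bound gives the following rate.

**Corollary 3.** *Under the hypotheses of Theorem 2,*

$$\operatorname{Err}(\hat h_\delta)-\operatorname{Err}(h^*_\delta)=\widetilde O_P\left(\Big(\frac dn\Big)^{\frac1{2(1-\delta)}}+\frac1{\sqrt\lambda}\right).$$

## 5 Discussion

**The Role of the Gaussian.** The term $\sqrt{\Psi_\tau}$ in [2] is the cost of replacing the score by a Gaussian. Without that replacement, the term becomes exponentially small. We do pay in the leading numerical constant: ours is $480^{1/q}$, whereas the Gaussian calculation gives $2^{1/q}\sqrt q\,(4\pi)^{\delta/(2q)}$. Both grow exponentially in $1/q$, and we have not tried to optimize ours.

**Conclusion.** Altitude training rests on two facts about Poisson counts. Thinning takes a power of the Laplace transform, which gives the exponent. Summation by parts controls the mass near the decision boundary, which gives the logarithm.

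## A Technical Results

### A.1 Proofs of the Altitude Training Bounds

We write $\mathbb E[X;B]$ for $\mathbb E[X\,\mathbb I_B]$. The following lemma bounds the factor that remains after tilting.

**Lemma 4.** *Let $Z=\sum_jw_j(N_j-\nu_j)$, where the $N_j\sim\operatorname{Poisson}(\nu_j)$ are independent and $|w_j|\le1$. Suppose that $Z$ has standard deviation $s\ge8$. For $\theta\in[0,1]$ and $r=\max\{1,\theta s/8\}$,*

$$\frac1{480\,r}\le\mathbb E[e^{\theta Z};Z<0]\le\mathbb E[e^{\theta Z};Z\le0]\le\frac1r.$$

*Proof.* A Poisson variable $N$ with mean $\nu$ satisfies $k\,\mathbb P[N=k]=\nu\,\mathbb P[N=k-1]$. Applying this to each $N_j$ gives, for bounded Lipschitz $f$,

$$\mathbb E[Zf(Z)]=\sum_j\nu_jw_j\,\mathbb E[f(Z+w_j)-f(Z)]=\sum_j\nu_jw_j^2\int_0^1\mathbb E f'(Z+uw_j)\,du.\tag{5}$$

The coefficients $\nu_jw_j^2$ sum to $s^2$, and the shifts $uw_j$ lie in $[-1,1]$. We first treat $\theta=1$, where $r=s/8$.

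For the upper bound, take $f(z)=\min\{e^z,e\}$. Then $f'(z+v)\ge e^{z-1}\mathbb I\{z\le0\}$ for $|v|\le1$, so (5) gives

$$e^{-1}s^2\,\mathbb E[e^Z;Z\le0]\le\mathbb E[Zf(Z)]\le e\,\mathbb E|Z|\le es.$$

For the lower bound, take $f(z)=\min\{e^{z+1},1\}-1$. Then $f'(z+v)\le e^{z+2}\mathbb I\{z<0\}$ for $|v|\le1$. Also $zf(z)\ge\max\{-z,0\}-1$, because $|z|e^{1-|z|}\le1$. Since $Z$ is centered, (5) gives

$$e^2s^2\,\mathbb E[e^Z;Z<0]\ge\mathbb E[Zf(Z)]\ge\tfrac12\mathbb E|Z|-1\ge\frac s4-1\ge\frac s8.$$

Here $\mathbb E|Z|\ge s/2$ follows from Hölder's inequality $s^6\le(\mathbb E|Z|)^2\,\mathbb EZ^4$, together with $\mathbb EZ^4=3s^4+\sum_j\nu_jw_j^4\le4s^4$. As $e^2<7.5$, the two displays prove the case $\theta=1$.

For $\theta\ge8/s$, apply that case to $\theta Z$. For $\theta<8/s$ we have $r=1$, so the upper bound is trivial. The lower bound follows from the one at $\theta=8/s$, since $\mathbb E[e^{\theta Z};Z<0]$ decreases in $\theta$. ∎

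*Proof of Theorem 1.* We suppress $\tau$. If $\Psi>q/196$, the right side of (2) exceeds one. Since $e^{-1/(6\Psi)}\le\sqrt{6\Psi}$, it remains to prove the stronger assertion for $\Psi\le q/196$.

Scale $w$ so that $\max_j|w_j|=1$, and change its sign if $c_\tau=0$. Let $S_t=\sum_jw_jN_j$, with independent $N_j\sim\operatorname{Poisson}(t\lambda_j)$. For either label,

$$\varepsilon\le\mathbb P[S_1\le0],\qquad\mathbb P[S_q<0]\le\tilde\varepsilon\le\mathbb P[S_q\le0].$$

We have $\mathbb Ee^{-\theta S_t}=e^{-tI(\theta)}$, where $I(\theta)=\sum_j\lambda_j(1-e^{-\theta w_j})$. For $\theta\in[0,1]$, the quantity $-I''(\theta)=\sum_j\lambda_jw_j^2e^{-\theta w_j}$ lies between $1/(e\Psi)$ and $e/\Psi$. In particular, $-qI''(\theta)\ge196/e>64$, which is the variance condition of Lemma 4. Expanding $I(0)=0$ about $\theta$ by Taylor's formula gives

$$I(\theta)\ge\theta I'(\theta)+\frac{\theta^2}{6\Psi}.\tag{6}$$

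If $I'(1)\ge0$, then Markov's inequality and (6) give $\varepsilon\le e^{-I(1)}\le e^{-1/(6\Psi)}$. If $I'(0)\le0$, then $\mathbb ES_q\le0$, so Lemma 4 with $\theta=0$ gives $\tilde\varepsilon\ge1/480$ and hence $480^{1/q}G(\tilde\varepsilon)\ge1$. In both cases we are done.

Otherwise, $I'(\theta)=0$ for some $\theta\in(0,1)$. Write $I=I(\theta)$, and let $Z_t$ be defined like $S_t$ but with Poisson means $t\lambda_je^{-\theta w_j}$. It has mean $tI'(\theta)=0$ and variance $s_t^2=-tI''(\theta)$. Taking the ratio of the Poisson mass functions shows that

$$\mathbb P[S_t\le0]=e^{-tI}\,\mathbb E[e^{\theta Z_t};Z_t\le0],$$

and likewise with strict inequalities. Put $r=\max\{1,\theta s_q/8\}$. Since $s_1\ge s_q$, Lemma 4 at $t=1$ and $t=q$ yields

$$\varepsilon\le\frac{e^{-I}}r,\qquad\frac{e^{-qI}}{480\,r}\le\tilde\varepsilon\le e^{-qI}.$$

By (6), $r^2\le1+eq\theta^2/(64\Psi)\le1+qI\le\log(e/\tilde\varepsilon)$. Therefore

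$$\varepsilon\le\frac{(480\,r\,\tilde\varepsilon)^{1/q}}r=480^{1/q}\,\tilde\varepsilon^{1/q}\,r^{\delta/q}\le480^{1/q}\,G(\tilde\varepsilon).\qquad∎$$

*Proof of Theorem 2.* Put $a_\tau=\mathbb P[\tau]\,|2\mathbb P[y=1\mid\tau]-1|$ and $a=2\alpha p_{\min}$, so that $a_\tau\ge a$ and $\sum_\tau a_\tau\le1$. Given the topic, the label is independent of the counts. Hence every classifier satisfies

$$\operatorname{Err}(h)-\operatorname{Err}_{\min}=\sum_\tau a_\tau\varepsilon_\tau,\qquad\operatorname{Err}_\delta(h)-\operatorname{Err}_{\min}=\sum_\tau a_\tau\tilde\varepsilon_\tau.$$

In particular, $\operatorname{Err}(h^*_\delta)\ge\operatorname{Err}_{\min}$ and $\gamma\ge0$. Now take $h=\hat h_\delta$. Theorem 1 gives

$$\eta\le\sum_\tau a_\tau\varepsilon_\tau\le480^{1/q}\sum_\tau a_\tau G(\tilde\varepsilon_\tau)+14\sqrt{\frac\kappa{q\lambda}},\tag{7}$$

and the last term can be replaced by $e^{-\lambda/(6\kappa)}$ when $\lambda\ge196\kappa/q$.

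Let $\Delta=\sum_\tau a_\tau\tilde\varepsilon_\tau=\tilde\eta+\gamma$. Each $\tilde\varepsilon_\tau$ is at most $\min\{1,\Delta/a\}$, a number between $\Delta$ and $\Delta/a$. The ratio $G(u)/u=\big(u\sqrt{\log(e/u)}\big)^{\delta/q}$ increases to one on $(0,1]$. It follows that

$$\sum_\tau a_\tau G(\tilde\varepsilon_\tau)\le\min\big\{\Delta,\;a^{-\delta/q}G(\Delta)\big\}.$$

This proves (4). If $\tilde\eta\le\gamma$, the first entry of the minimum is at most $2A/\sqrt\lambda$. Otherwise $\tilde\eta\le\Delta\le2\tilde\eta$, and the second entry is at most

$$a^{-\delta/q}\,2^{1/q}\,G(\tilde\eta)=2(\alpha p_{\min})^{-\delta/q}\,G(\tilde\eta).$$

In either case, (7) gives (3). ∎

*Proof of Corollary 3.* We use the VC inequality [12] in the following form. For $n$ i.i.d. examples and a class of VC dimension at most $d$, the expected supremum of the absolute difference between empirical and true error is

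$$O\Big(\sqrt{(d/n)\max\{1,\log(n/d)\}}\Big).$$

Apply this to the thinned examples $(\tilde x^{(i)},y^{(i)})$. Their empirical error has conditional expectation $\widehat{\operatorname{Err}}_\delta(h)$ given the original sample. By Jensen's inequality, the same bound therefore holds for the expectation of $D=\sup_h|\widehat{\operatorname{Err}}_\delta(h)-\operatorname{Err}_\delta(h)|$. Since $\tilde\eta\le2D$, the claim follows from (3). ∎

### A.2 Dependence on Rare Topics

The following example is not used in the proofs above. It shows that the power of $p_{\min}$ in (3) is optimal.

Take two words and two topics. Topic 1 has probability $1-p$ and label 1, and topic 2 has probability $p\le1/2$ and label 0. Topic $j$ uses only word $j$, at rate $\lambda$. The weights $(1,-1)$ give $h^*_\delta$, and Assumptions 1–3 hold with $\kappa=1$, $\alpha=1/2$, $p_{\min}=p$ and $A=q^{-1/2}$.

Whenever the training sample misses topic 2, the weights $(1,1)$ minimize the dropout training error. For these weights,

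$$\tilde\eta=p(1-e^{-q\lambda}),\qquad\eta=p(1-e^{-\lambda}).$$

Letting $\lambda\to\infty$, any bound of the form $\eta\le K\,G(\tilde\eta)+o(1)$ must have

$$K\ge\frac p{G(p)}=p^{-\delta/q}\,\big(\log(e/p)\big)^{-\delta/(2q)}.$$

So the exponent $\delta/q$ cannot be reduced. In particular, for $\delta>1/2$, the linear dependence on $p_{\min}^{-1}$ stated in [2] must be read inside the power $1/(1-\delta)$.
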